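# On the Round Complexity of Corruption-Robust Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated retraining collects a fresh dataset after each deployment and optimizes a convex-concave objective on it. If an $\epsilon$ fraction of the data is corrupted, a bounded gradient at a fixed point can still be estimated with error $O(\epsilon)$ in any dimension. However, an adversary who sees the whole dataset can steer the optimizer to points where the clean samples themselves are misleading. We determine how many rounds of fresh data are needed to overcome this adversary when the sample size is independent of the dimension. With $N$ rounds, the optimal error of query-efficient first-order algorithms is $\tilde\Theta(\epsilon^{1-1/(N+1)})$ for the stability residual of Lipschitz convex-concave problems. It is $\tilde\Theta(\epsilon^{1-2^{-N}})$ for the excess risk of Lipschitz convex minimization. The lower bounds are unconditional and allow the learner to store and revisit all data. The obstruction is computational: with exponentially many queries, two rounds give error $\tilde O(\epsilon)$.

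## 1 Introduction

In performative learning, a deployed model influences the data used to train its successor (Perdomo et al. 2020; Mandal, Triantafyllou, and Radanovic 2023). The standard response is to deploy, collect data and retrain. Each deployment takes real time, so the number of rounds is a cost separate from samples and computation.

Pollatos, Mandal, and Radanovic (2025) studied this loop under corruption. They proved that gradient errors of size $\zeta$ permit a duality gap of order $\zeta$ in smooth convex-concave optimization, and that this is optimal. To obtain such gradients for tabular reinforcement learning (RL), they split each dataset into batches and use new batches at every step.

Batch-splitting needs the current iterate to be independent of the current clean batch. This holds if every batch is corrupted before the next one is drawn, in which case each gradient step is effectively a separate round. It can fail if the adversary sees the whole dataset, because early corrupted batches can then carry information about later clean ones. Uniform convergence repairs the argument when samples far outnumber parameters, but large models need not meet that condition.

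We ask how many rounds are needed to approach the oracle error $O(\epsilon)$ with a sample size independent of the dimension. There are two challenges:

- An algorithm must take many gradient steps per round, although the adversary influences where the gradients are evaluated.
- A lower bound must defeat a learner that proposes solutions using old data and validates them using new data. With unlimited computation, this strategy succeeds in two rounds.

**Contributions:** We answer the question with matching bounds, up to polylogarithmic factors.

| Error criterion | Optimal error with $N$ rounds | Rounds for error $\tilde O(\epsilon)$ |
|---|---|---|
| Stability residual, convex-concave | $\tilde\Theta(\epsilon^{1-1/(N+1)})$ | $\Theta\big(\log\frac1\epsilon\,/\log\log\frac1\epsilon\big)$ |
| Excess risk, convex | $\tilde\Theta(\epsilon^{1-2^{-N}})$ | $(1+o(1))\log_2\log\frac1\epsilon$ |

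- Our main result is the lower bound in both rows (Theorem 2). It covers every randomized first-order algorithm with at most quasi-polynomially many queries. For fixed $N$, improving either exponent by $\gamma>0$ requires $\exp(\Omega(\epsilon^{-\gamma}))$ queries.
- Proximal retraining attains both rates with $\tilde O(\epsilon^{-2})$ samples per round and polynomially many queries (Theorem 1). It extends to environments that respond to the deployed model (Theorem 4).
- With exponentially many queries, two rounds of polynomial size give error $\tilde O(\epsilon)$ (Theorem 3). Thus there is an exponential gap between information and query complexity for every constant $N\ge2$.

## 2 Related Work

We discuss *performative learning*, *robust stochastic optimization*, *adaptive adversaries*, and the techniques on which we build.

**Performative Learning**: Mandal and Radanovic (2024) extend repeated retraining to linear MDPs. Farina and Perdomo (2026) bound the deployments needed to find stable mixtures, and Anagnostides et al. (2026) prove hardness results for strong feedback. In those works the difficulty comes from the environment's response. Our lower bound holds even when there is no response, so it isolates a cost of corruption. It does not contradict Pollatos et al. (2025), whose RL objective is smooth and tabular and whose bounds depend on the dimension.

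**Robust Stochastic Optimization**: Prasad et al. (2020) and Diakonikolas et al. (2019) combine optimization with robust mean estimation. Gao et al. (2025) obtain the optimal rate $\tilde O(\sqrt\epsilon+\sqrt{d/n})$ from one dataset under bounded gradient covariance. We assume bounded gradient norms, for which the uncorrupted rate is dimension-free. Adibi et al. (2022) study Byzantine minimax learning. Jiang, Bai, and Li (2026) treat an adversary that corrupts one gradient at a time without seeing the future. We know of no earlier characterization of the range between one dataset and one round per gradient.

**Adaptive Adversaries**: Blanc and Valiant (2024) reduce adaptive corruption to oblivious corruption, at a sample cost that grows with the description length of a data point. Canonne et al. (2023) and Lechner, Bie, and Kamath (2025) separate the two adversaries in testing and distribution learning. These results concern a single dataset.

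**Techniques**: Our algorithms adapt recursive regularization (Allen-Zhu 2018; Bassily, Guzmán, and Menart 2023), iterative localization (Feldman, Koren, and Talwar 2020), and sample compression (Littlestone and Warmuth 1986). The lower bound borrows three devices:

- loss terms that a finite sample misses (Shalev-Shwartz et al. 2009; Feldman 2016);
- chains hidden in random directions (Nemirovski 1994; Woodworth and Srebro 2016);
- hidden subsets on which typical queries are balanced (Svitkina and Fleischer 2011).

Amir et al. (2021) combine the first two to study full-batch methods. Our new ingredient is a tree of correlated chains, which keeps old corruptions unidentifiable after fresh data arrive.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $[n]=\{1,\dots,n\}$, and $\Pi_{\mathcal W}$ for projection onto $\mathcal W$. Tildes hide factors polynomial in $N$ and $\log(1/\epsilon)$.

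### Convex-Concave Objectives

Let $\mathcal W=\mathcal X\times\mathcal Y$ be a compact convex subset of the unit ball of $\mathbb R^d$, with points $w=(x,y)$. Each loss $f(\cdot;z)$ is convex-concave on a neighborhood of $\mathcal W$. At every point of $\mathcal W$, each element of $\partial f=\partial_x f\times\partial_y(-f)$ has norm at most $1$.

The objective is $F=\mathbb E_{z\sim\mathcal D}f(\cdot;z)$. To avoid measurability questions, $\mathcal D$ has finite support, and no bound depends on its size. *Convex minimization* is the case where $\mathcal Y$ is a single point.

### Error Criteria

For $c=(c_x,c_y)\in\mathbb R^d$ and $\Lambda>0$, let $J_\Lambda(c)$ be the saddle point over $\mathcal W$ of
$$F(x,y)+\tfrac\Lambda2\|x-c_x\|^2-\tfrac\Lambda2\|y-c_y\|^2 .$$
The *duality gap* and the *stability residual* are
$$\operatorname{gap}(x,y)=\max_{y'}F(x,y')-\min_{x'}F(x',y),\qquad \operatorname{res}(w)=\|w-J_1(w)\|.$$
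The residual is the distance moved by one exact proximal retraining step. In convex minimization, the gap is the excess risk and the residual is the gradient norm of the Moreau envelope.

Let $\mathcal A$ be $\partial F$ plus the normal cone of $\mathcal W$. Then $u=J_\Lambda(c)$ if and only if $\Lambda(c-u)\in\mathcal A(u)$, and both $J_\Lambda$ and $I-J_\Lambda$ are nonexpansive (Rockafellar 1976). Consequently,
$$\operatorname{gap}(w)\le4\operatorname{res}(w),\qquad \operatorname{res}(w)\le2\|w-u\|+\|q\|\quad\text{for all }q\in\mathcal A(u).\tag{1}$$
For the first inequality, $\operatorname{gap}(J_1(w))\le2\operatorname{res}(w)$ and the gap is $\sqrt2$-Lipschitz. For the second, use $u=J_1(u+q)$.

## 4 Formal Setting

### Data Generation Process

There are $N$ rounds. In each, $n$ clean samples are drawn independently from $\mathcal D$. Until Theorem 4, $\mathcal D$ is the same in every round.

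### Contamination Model

The adversary sees the past and all clean samples of the current round. It then replaces at most $\epsilon n$ of these samples by arbitrary oracles. It cannot see future samples or alter earlier datasets.

### First-Order Algorithms

A query names a point of $\mathcal W$ and a sample from the current round **or any earlier round**. An uncorrupted sample returns its value and the element of $\partial f$ of least norm. The learner may be randomized and decides when to start each new round. It makes at most $Q$ queries and outputs $\hat w\in\mathcal W$. Its memory and other computation are unrestricted.

## 5 Corruption-Robust Retraining

### Localized Retraining

Given an accuracy $\zeta\le1$, let $T=\tilde O(\zeta^{-2})$ be the least positive integer with $4(1+\ln T)\le3\zeta^2T$.

> **Algorithm 1: $\mathrm{Prox}(c,\Lambda)$ on a dataset**
> 1. Set $w^1=c$.
> 2. For $t=1,\dots,T$: query every sample at $w^t$, clip each returned vector to norm at most $1$, and let $h_t$ be their average. Set
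> $$w^{t+1}=\Pi_{\mathcal W}\Big(w^t-\frac{h_t+\Lambda(w^t-c)}{\Lambda t}\Big).$$
> 3. Return $w^{T+1}$.

The vectors $h_t$ need not be accurate gradients. The analysis uses concentration only at $J_\Lambda(c)$.

**Lemma 1.** *Let $c\in\mathcal W$ and $\Lambda>0$ be fixed before a dataset is drawn, and let $\zeta\ge2\epsilon+(1+\sqrt{2\ln(1/\delta)})/\sqrt n$. With probability at least $1-\delta$, Algorithm 1 returns a point within $2\zeta/\Lambda$ of $J_\Lambda(c)$.*

> **Algorithm 2: Localized Retraining**
> 1. Choose $c_1\in\mathcal W$.
> 2. For $j=1,\dots,N$: set $w_j=\mathrm{Prox}(c_j,\Lambda_j)$ on dataset $j$. If $j<N$, set $c_{j+1}=\omega_jc_j+(1-\omega_j)w_j$.
> 3. Return $w_N$.

### Convergence Analysis

**Theorem 1.** *Let $2\epsilon+(1+\sqrt{2\ln(N/\delta)})/\sqrt n\le\zeta\le1$. Algorithm 2 makes $NnT$ queries, and each of the following holds with probability at least $1-\delta$.*

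*(a) With $\Lambda_j=\zeta^{1-j/(N+1)}$ and $\omega_j=\Lambda_j/\Lambda_{j+1}$,*
$$\operatorname{res}(w_N)\le(2N+4)\,\zeta^{1-1/(N+1)}.$$

*(b) For convex minimization, with $\Lambda_j=2^j\zeta^{1-(2^j-1)/2^N}$ and $\omega_j=0$,*
$$\operatorname{gap}(w_N)\le9\,\zeta^{1-2^{-N}}.$$

For $\epsilon\le1/3$ we can take $\zeta=3\epsilon$ with $n=O(\epsilon^{-2}\log(2N/\delta))$. By (1), part (a) also bounds the duality gap.

### Lower Bound

Algorithm 2 discards old data and never tries to identify corrupted samples. Nevertheless, both exponents are optimal.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,1)$, let $N,n,Q$ be positive integers, and let $(\operatorname{err},\alpha)$ be either $(\operatorname{res},\frac1{N+1})$ or $(\operatorname{gap},2^{-N})$. There is $d_0\le n\cdot\operatorname{poly}(N,1/\epsilon,\ln 2Q)$ such that the following holds for convex minimization over the unit ball in every dimension $d\ge d_0$.*

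*For every $N$-round algorithm with at most $Q$ queries, there are a distribution over losses and an adversary such that, with probability at least $0.9$,*
$$\operatorname{err}(\hat w)\ \ge\ \frac{c\,\epsilon^{1-\alpha}}{N^5\ln(2NQ)} .$$
*The adversary inserts only convex $1$-Lipschitz losses and does not observe the learner.*

The construction has $N+1$ levels. Each level contains many directions, each revealed by a rare type of sample. Moving along the directions of one level creates a loss at the next.

The adversary adds a few decoy directions to each level. It chooses the decoys of level $j$ after seeing dataset $j$, so that following them hides level $j+1$ in all data collected so far. A fresh dataset exposes level $j+1$, but treats true and decoy directions of level $j$ identically. To do better, the learner must query a point that is biased against the hidden set of decoys. Each query has an exponentially small chance of doing so.

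**Corollary 1.** *Consider algorithms whose sample size is independent of $d$, which succeed with probability at least $2/3$, and for which $\ln Q\le\operatorname{polylog}(1/\epsilon)$. As $\epsilon\to0$, the number of rounds needed for error $\epsilon\ln^2(1/\epsilon)$ is:*

- *$\Theta\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)$ for the residual;*
- *$(1+o(1))\log_2\log(1/\epsilon)$ for the excess risk.*

Indeed, for $N\le\log(1/\epsilon)$, Theorem 2 forces $\epsilon^{-\alpha}\le\operatorname{polylog}(1/\epsilon)$. Conversely, apply Theorem 1 with $N=\lceil\ln(1/\epsilon)/\ln\ln(1/\epsilon)\rceil$ or $N=\lceil\log_2\log_2(1/\epsilon)\rceil$.

### Two Rounds with Exponentially Many Queries

For $N\ge2$, the dependence of Theorem 2 on $Q$ cannot be removed.

**Theorem 3.** *Let $\epsilon\le1/5$, and suppose that $n\ge C\epsilon^{-2}\big(\epsilon^{-2}\ln^2(1/\epsilon)\ln n+\ln(1/\delta)\big)$ for a sufficiently large absolute constant $C$, with $n\ge2$. There is a two-round algorithm with $\ln Q=O(\epsilon^{-2}\ln^2(1/\epsilon)\ln n)$ such that, with probability at least $1-\delta$,*
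$$\operatorname{res}(\hat w)=O(\epsilon\ln(1/\epsilon)).$$

Thus, for each constant $N\ge2$, dimension-free error $\tilde O(\epsilon)$ is attainable from polynomially many samples, and its query complexity is $\exp(\epsilon^{-\Theta(1)})$.

### Performative Environments

Now suppose that deploying $w$ produces clean samples from $\mathcal D(w)$, with objective $F_w$. Let $\operatorname{res}_w$ be the residual for $F_w$. A point is performatively stable exactly when $\operatorname{res}_w(w)=0$.

**Assumption 1** (sensitivity and regularization). The function $F_w-F_{w'}$ is $\sigma\|w-w'\|$-Lipschitz for all $w,w'$. The losses have the form $f=f^0+\frac\lambda2\|x-x_0\|^2-\frac\lambda2\|y-y_0\|^2$ for a known $w_0=(x_0,y_0)\in\mathcal W$. Both $f$ and $f^0$ satisfy the conditions of Section 3, and $2\sigma\le\lambda\le1$.

**Theorem 4.** *Under Assumption 1, let $N_0=\lceil\log_2\max\{1,\sigma/\epsilon\}\rceil$ and $2\epsilon+(1+\sqrt{2\ln((N_0+N)/\delta)})/\sqrt n\le\zeta\le1$. Using $N_0+N$ deployments and $(N_0+N)nT$ queries, one can find $\hat w$ such that, with probability at least $1-\delta$,*
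$$\operatorname{res}_{\hat w}(\hat w)\le(4N+14)\,\zeta^{1-1/(N+1)}.$$

In particular, $O(\log(1/\epsilon))$ deployments give residual $\tilde O(\epsilon)$ in every dimension. Theorem 2 applies to the special case $\sigma=\lambda=0$.

## 6 Conclusion

When the sample size cannot grow with the dimension, robustness to an adaptive adversary requires fresh rounds of data or exponentially many queries. We determined the optimal error exponent for every number of rounds, both for stability and for excess risk.

Two limitations remain. For the duality gap of general convex-concave problems, we only place the optimal error between $\tilde\Omega(\epsilon^{1-2^{-N}})$ and $\tilde O(\epsilon^{1-1/(N+1)})$. Also, our hard losses are nonsmooth, so smooth losses and structured RL objectives may admit better exponents.

## References

- Adibi, A.; Mitra, A.; Pappas, G.; Hassani, H. 2022. Distributed statistical min-max learning in the presence of Byzantine agents. arXiv:2204.03187.
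- Allen-Zhu, Z. 2018. How to make the gradients small stochastically. *NeurIPS*.
- Amir, I.; Carmon, Y.; Koren, T.; Livni, R. 2021. Never go full batch (in stochastic convex optimization). *NeurIPS*.
- Anagnostides, I.; Chauhan, R.; Panageas, I.; Sandholm, T.; Yan, J. 2026. On the computational complexity of performative prediction. arXiv:2601.20180.
- Bassily, R.; Guzmán, C.; Menart, M. 2023. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. *COLT*.
- Blanc, G.; Valiant, G. 2024. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- Canonne, C.; Hopkins, S.; Li, J.; Liu, A.; Narayanan, S. 2023. The full landscape of robust mean testing. *FOCS*.
- Davidson, K.; Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Diakonikolas, I.; Kamath, G.; Kane, D.; Li, J.; Steinhardt, J.; Stewart, A. 2019. Sever: A robust meta-algorithm for stochastic optimization. *ICML*.
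- Farina, G.; Perdomo, J. 2026. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.
- Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.
- Feldman, V.; Koren, T.; Talwar, K. 2020. Private stochastic convex optimization: Optimal rates in linear time. *STOC*.
- Gao, C.; Lowy, A.; Zhou, X.; Wright, S. 2025. Optimal rates for robust stochastic convex optimization. *FORC*.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA*.
- Jiang, W.; Bai, H.; Li, Z. 2026. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555.
- Lechner, T.; Bie, A.; Kamath, G. 2025. On the learnability of distribution classes with adaptive adversaries. *ICML*.
- Littlestone, N.; Warmuth, M. 1986. Relating data compression and learnability. Technical report.
- Mandal, D.; Radanovic, G. 2024. Performative reinforcement learning with linear Markov decision process. arXiv:2411.05234.
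- Mandal, D.; Triantafyllou, S.; Radanovic, G. 2023. Performative reinforcement learning. *ICML*.
- Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.
- Perdomo, J.; Zrnic, T.; Mendler-Dünner, C.; Hardt, M. 2020. Performative prediction. *ICML*.
- Pollatos, V.; Mandal, D.; Radanovic, G. 2025. On corruption-robustness in performative reinforcement learning. arXiv:2505.05609.
- Prasad, A.; Suggala, A.; Balakrishnan, S.; Ravikumar, P. 2020. Robust estimation via robust gradient estimation. *JRSS B*.
- Rockafellar, R. T. 1976. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*.
- Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; Sridharan, K. 2009. Stochastic convex optimization. *COLT*.
- Svitkina, Z.; Fleischer, L. 2011. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*.
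- Woodworth, B.; Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## Appendix

### List of Appendices

- **A. Proof of Lemma 1**, analyzing one round.
- **B. Proof of Theorem 1**, analyzing the two schedules.
- **C. Proof of Theorem 2**, constructing the hard instances.
- **D. Proof of Theorem 3**, giving the two-round algorithm.
- **E. Proof of Theorem 4**, treating performative environments.

### A. Proof of Lemma 1

Let $u=J_\Lambda(c)$. By optimality and the subdifferential sum rule, there are $g^*(z)\in\partial f(u;z)$ whose mean $\bar g$ satisfies $\langle\bar g+\Lambda(u-c),w-u\rangle\ge0$ for all $w\in\mathcal W$.

**Claim.** *The update of Algorithm 1 gives $\|w^{T+1}-u\|\le2\zeta/\Lambda$ for any vectors $h_t$ of norm at most $1$ satisfying*
$$\langle h_t-\bar g,\,w^t-u\rangle\ge-\zeta\|w^t-u\|.\tag{2}$$

Since $c\in\mathcal W$, we have $\|w^{t+1}-c\|\le(1-\frac1t)\|w^t-c\|+\frac1{\Lambda t}$. Hence $\|w^t-c\|\le1/\Lambda$, and $h_t+\Lambda(w^t-c)$ has norm at most $2$. With $e_t=\|w^t-u\|$,
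$$e_{t+1}^2\le e_t^2-\frac{2(\Lambda e_t^2-\zeta e_t)}{\Lambda t}+\frac4{\Lambda^2t^2}\le\Big(1-\frac1t\Big)e_t^2+\frac{\zeta^2}{\Lambda^2t}+\frac4{\Lambda^2t^2}.$$
Multiplying by $t$ and summing gives $\Lambda^2e_{T+1}^2\le\zeta^2+4(1+\ln T)/T\le4\zeta^2$. This proves the claim.

The map $g^*$ is fixed before the clean samples $z_1,\dots,z_n$ are drawn. The deviation of its sample mean has expected norm at most $n^{-1/2}$ and bounded differences $2/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\Big\|\frac1n\sum_ig^*(z_i)-\bar g\Big\|\le\frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt n}.\tag{3}$$
Let $g_i$ be the clipped answer of sample $i$ at $w^t$. For an uncorrupted sample, monotonicity of $\partial f$ gives $\langle g_i-g^*(z_i),w^t-u\rangle\ge0$. For a corrupted sample, this inner product is at least $-2\|w^t-u\|$. Averaging and using (3) gives (2). ∎

### B. Proof of Theorem 1

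Let $u_j=J_{\Lambda_j}(c_j)$. Each $c_j$ lies in $\mathcal W$ and is determined before round $j$. By Lemma 1, with probability at least $1-\delta$ we have $\|w_j-u_j\|\le2\zeta/\Lambda_j$ for all $j$.

**(a)** Put $q_j=\Lambda_j(c_j-u_j)\in\mathcal A(u_j)$ and $\beta=\zeta^{N/(N+1)}$. Then $\|q_1\|\le2\Lambda_1=2\beta$. The point
$$c'=u_j+q_j/\Lambda_{j+1}=\omega_jc_j+(1-\omega_j)u_j$$
satisfies $J_{\Lambda_{j+1}}(c')=u_j$. Since $I-J_{\Lambda_{j+1}}$ is nonexpansive,
$$\|q_{j+1}-q_j\|\le\Lambda_{j+1}\|c_{j+1}-c'\|\le2\zeta\Lambda_{j+1}/\Lambda_j=2\beta .$$
Thus $\|q_N\|\le2N\beta$. By (1), $\operatorname{res}(w_N)\le4\zeta/\Lambda_N+2N\beta=(2N+4)\beta$.

**(b)** Put $\beta=\zeta^{1-2^{-N}}$, $r_0=1$, and $r_j=\zeta/\Lambda_j=2^{-j}\zeta^{(2^j-1)/2^N}$. Let $u_0$ minimize $F$. Then $\|c_j-u_{j-1}\|\le2r_{j-1}$ for every $j\ge1$. Optimality of $u_j$ gives
$$F(u_j)-F(u_{j-1})\le\tfrac{\Lambda_j}2\|c_j-u_{j-1}\|^2\le2\zeta r_{j-1}^2/r_j=2^{3-j}\beta .$$
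Summing, and using $F(w_N)-F(u_N)\le2r_N\le\beta$, proves the bound. ∎

### C. Proof of Theorem 2

Set
$$\eta=\frac1{20(N+1)},\qquad m=\big\lceil8\eta^{-2}\ln(200N(Q+1))\big\rceil,$$
$$\pi=\frac{\epsilon}{100N^2m},\qquad\epsilon_0=8N\pi,\qquad\kappa=\lfloor\epsilon_0^{-\alpha}\rfloor .$$
It suffices to prove an error of $\Omega(\epsilon^{1-\alpha}/(N^3m))$. Write $\hat x$ for the learner's output.

Suppose first that $\kappa^2<m/\eta$. Then $\epsilon^{-\alpha}\le2\kappa\le2m$, so an error of $\Omega(\epsilon/N)$ suffices. Choose a uniformly random unit vector $e$. Let the loss be $\langle e,x\rangle$ with probability $\epsilon/(100N)$ and zero otherwise.

By Markov's inequality, with probability at least $0.99$ the adversary can replace every nonzero loss by zero. The output on all-zero data is independent of $e$, so it satisfies $\langle e,\hat x\rangle\ge-1/2$ with probability at least $1-4/d$. The gap is then at least $\epsilon/(200N)$, and (1) bounds the residual from below. Averaging over $e$ settles this case.

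From now on, assume that $\kappa^2\ge m/\eta$.

#### The Chain

For $j\le N$, let $K_j=\kappa^2$ in the residual case and $K_j=\kappa^{2^j}$ in the gap case. In both cases $m/\eta\le K_j\le1/\epsilon_0$. Let $K_{N+1}=1$, and define
$$R_1=\tfrac1{100},\qquad\rho_j=R_j/\sqrt{K_j},\qquad R_{j+1}=\rho_j .$$
Then
$$\sum_{j\ge i}R_j^2\le2R_i^2,\qquad\min_j\rho_j=\rho_N=\rho_{N+1}\ge\epsilon_0^{1-\alpha}/100,\tag{4}$$
where $j$ ranges up to $N+1$. Set $\pi_j=\pi$ for $j\le N$ and $\pi_{N+1}=1/8$, so that $\sum_j\pi_jK_j\le1/4$.

A *slot of level $j$* is a pair $s=(j,k)$ with $k\in[K_j]$. Let $\mathcal I$ be the set of slots, and let $\boldsymbol\rho\in\mathbb R^{\mathcal I}$ have entries $\rho_s=\rho_j$. Let $\mathcal C=\{p\in\mathbb R^{\mathcal I}:|p_s|\le\rho_s\text{ for all }s\}$, and write $p^\circ=\Pi_{\mathcal C}(p)$. Define
$$\xi_s(p)=p_s/\rho_s,\qquad a_0=1,\qquad a_j(p)=\frac1{K_j}\sum_k\xi_{j,k}(p),$$
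$$\ell_{j,k}(p)=\frac{\rho_j}2\big(a_{j-1}(p)-\xi_{j,k}(p)-7\eta\big).$$
Each $\ell_s$ is affine and $1$-Lipschitz, because the $\rho_j$ are nonincreasing.

For $j\le N$, draw independent uniformly random $m$-element sets $B_j\subset[K_j]$, and put $B_{N+1}=\emptyset$. Slots $(j,k)$ with $k\in B_j$ are *decoys*, and all other slots are *true*. Let $b_j(p)=\frac1m\sum_{k\in B_j}\xi_{j,k}(p)$.

#### A Tree of Correlated Embeddings

For $i\in[N]$, let $\mathcal T_i$ consist of the decoys of level $i$ and all slots of levels above $i$. These sets decrease with $i$. Define two orthogonal projections on $\mathbb R^{\mathcal I}$:

- $D_i$ projects onto the vectors that vanish on $\mathcal T_i$.
- $E_i$ projects onto the vectors for which $\xi_s$ is constant on $\mathcal T_i$.

The ranges of both projections increase with $i$. Therefore the matrices
$$C_0=0,\qquad C_i=\eta D_i+(1-\eta)E_i,\qquad C_{N+1}=I$$
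satisfy $C_0\preceq C_1\preceq\dots\preceq C_{N+1}$. Explicitly, $C_i$ fixes the coordinates outside $\mathcal T_i$. On $\mathcal T_i$, it replaces each $\xi_s$ by $(1-\eta)\bar\xi$, where $\bar\xi$ is the average of the $\xi_s$ over $\mathcal T_i$ with weights $\rho_s^2$.

Let $M=\lceil2^{Nn}\ln(100N)\rceil$. For every word $\nu\in[M]^i$ with $0\le i\le N$, draw an independent matrix $Z^\nu\in\mathbb R^{\mathcal I\times d}$ whose columns are independent with law $\mathcal N(0,(C_{i+1}-C_i)/(4d))$. For a *path* $v\in[M]^N$, put
$$P^v=\sum_{i=0}^NZ^{(v_1,\dots,v_i)}.$$
Given the sets $B_j$, these matrices have three properties.

- **(P1)** Each $P^v$ has independent $\mathcal N(0,1/(4d))$ entries.
- **(P2)** Rows outside $\mathcal T_i$ depend only on $v_1,\dots,v_{i-1}$, since $I-C_i$ vanishes on those coordinates. Thus a true row of level $j$ depends only on $v_1,\dots,v_{j-1}$, and a decoy row only on $v_1,\dots,v_j$.
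- **(P3)** If $v$ and $v'$ first differ at position $i$, their corresponding columns have cross-covariance $C_i/(4d)$. Hence $P^v-C_iP^{v'}$ is independent of $P^{v'}$. Its columns are independent centered Gaussians with covariance $(I-C_i^2)/(4d)$, and its rows outside $\mathcal T_i$ vanish.

#### The Losses and the Adversary

Let $G(x)=\max_v\operatorname{dist}(P^vx,\mathcal C)$, and use the convention $v_0=1$ for every path.

A clean sample is $z=(s,A)$. Each slot of level $j$ is drawn as $s$ with probability $\pi_j$, and $s=\bot$ with the remaining probability. Independently, $A$ is a uniformly random subset of $[M]$. The law of $z$ does not depend on the sets $B_j$. The loss is
$$f(x;z)=\begin{cases}\max\Big\{G(x),\ \max\limits_{v:\,v_{j-1}\in A}\ell_s(P^vx)\Big\}&\text{if $s$ is a true slot of level $j$},\\ G(x)&\text{otherwise},\end{cases}$$
where an empty maximum is $-\infty$. All losses are convex and nonnegative. They are $1$-Lipschitz if $\|P^v\|\le1$ for every $v$.

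In round $t$, the adversary lets $v_t^*$ be the least index missing from every set $A$ drawn in rounds $1,\dots,t$. If no such index exists, it sets $v_t^*=1$. Write $P=P^{v^*}$. For $v\ne v^*$, write $H^v=P^v-C_iP$, where $i$ is the first position at which $v$ and $v^*$ differ.

Call a sample $(s,A)$ of round $t$ *active* if $s$ has level $j\le t$ and $v^*_{j-1}\in A$. The adversary replaces each active sample with a decoy slot by the loss
$$\max\{G(x),\ \ell_s(Px)\}.$$
By (P2), this uses only $v_1^*,\dots,v_t^*$. If the replacements would exceed its budget, the adversary does nothing in that round.

When all the missing indices exist, a sample of round $t$ with level $j>t$ has $v^*_{j-1}\notin A$. In that case, a sample of level $j$ is active exactly when $v^*_{j-1}\in A$.

#### Hiding the Other Paths

Call $x$ *shielded* if both of the following hold:

1. $|(H^vx)_s|<\eta\rho_s$ for all $v\ne v^*$ and all $s$.
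2. $|a_i((Px)^\circ)-b_i((Px)^\circ)|<\eta$ for all $i\le N$.

The shielded points form an open set.

**Lemma 2.** *Let $x$ be shielded and let $g=\operatorname{dist}(Px,\mathcal C)$. Then $G(x)=g$. If $s$ is a true slot of level $j$, then $f(x;(s,A))$ equals $\max\{g,\ell_s(Px)\}$ when $v^*_{j-1}\in A$, and equals $g$ otherwise.*

*Proof.* Let $p=Px$, and let $v$ first differ from $v^*$ at position $i$. Put $q=C_ip^\circ+H^vx$, so that
$$\|P^vx-q\|=\|C_i(p-p^\circ)\|\le g .$$
Outside $\mathcal T_i$, the vectors $q$ and $p^\circ$ agree. On $\mathcal T_i$,
$$|\xi_s(q)-(1-\eta)\bar\xi|<\eta,\tag{5}$$
where $\bar\xi\in[-1,1]$ is the weighted average for $p^\circ$. Hence $q\in\mathcal C$ and $\operatorname{dist}(P^vx,\mathcal C)\le g$. This proves $G(x)=g$.

Now let $s=(j,k)$ be true. If $j\le i$, then $v_{j-1}=v^*_{j-1}$, and (P2) gives $\ell_s(P^vx)=\ell_s(Px)$. It remains to show that $\ell_s(q)\le0$ when $j>i$, since this implies $\ell_s(P^vx)\le g$.

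If $j>i+1$, levels $j-1$ and $j$ both lie in $\mathcal T_i$. Then (5) gives $a_{j-1}(q)-\xi_s(q)<2\eta$.

Suppose that $j=i+1$. In $\bar\xi$, the decoys of level $i$ have total weight $m\rho_i^2$. By (4), the higher levels have total weight at most $2\rho_i^2\le\eta m\rho_i^2$. Thus $|\bar\xi-b_i(p^\circ)|\le2\eta$, and (5) gives
$$\xi_s(q)>\bar\xi-2\eta\ge b_i(p^\circ)-4\eta>a_i(p^\circ)-5\eta .$$
At level $i$, the vectors $q,p^\circ\in\mathcal C$ differ in at most $m\le\eta K_i$ slots, so $a_i(q)\le a_i(p^\circ)+2\eta$. Together these inequalities give $\ell_s(q)<0$. ∎

#### Simulating the Learner

Define an *ideal run* with the same samples and the same random coins for the learner. Let $G_t(x)$ be the distance of $Px$ to $\mathcal C$, computed using only the coordinates of levels at most $t$. During round $t$, every available active sample answers according to $\max\{G_t(x),\ell_s(Px)\}$. Every other available sample answers according to $G_t(x)$.

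Call the queries and the output of this run *ideal points*, counting the output as part of round $N$. The ideal points produced by the end of round $t$ depend only on the samples, the coins, and the rows of $P$ of levels at most $t$.

The path $v^*$ is a function of the samples. By (P1), $P$ is independent of the samples and the sets $B_j$. Therefore **the ideal run and $P$ are jointly independent of the decoy sets.**

Let $\tau=\eta\rho_N/(16\sqrt{|\mathcal I|})$, and let $P^+$ be the pseudoinverse of $P$.

**Lemma 3.** *For a suitable $d_0\le n\cdot\operatorname{poly}(N,1/\epsilon,\ln2Q)$ and all $d\ge d_0$, the following hold together with probability at least $0.9$.*

1. *All the missing indices exist, and the replacements fit the budget in every round.*
2. *The singular values of every $P^v$ lie in $[1/4,1]$.*
3. *$|a_i((Px)^\circ)-b_i((Px)^\circ)|<\eta/2$ for every $i\le N$ and every ideal point $x$.*
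4. *$|(H^vx)_s|\le\tau\|x\|$ for all $v\ne v^*$ and all $s$, whenever $x$ is an ideal point or a column of $P^+$.*
5. *$|(Px)_s|\le\tau$ whenever $x$ is an ideal point produced by the end of round $t$ and $s$ has level above $t$.*

*On this event, the real and ideal runs coincide.*

*Proof.* In each round, a missing index fails to exist with probability at most $(1-2^{-Nn})^M\le1/(100N)$. The expected number of samples with decoy slots is $nNm\pi=\epsilon n/(100N)$. By Markov's inequality and a union bound, item 1 fails with probability at most $0.02$.

For item 3, condition on $P$ and the ideal run. Each $B_i$ is still uniform. Hoeffding's (1963) inequality for sampling without replacement bounds the failure probability by $2N(Q+1)e^{-m\eta^2/8}\le0.01$.

The singular values of an $|\mathcal I|\times d$ standard Gaussian matrix lie within $\sqrt{|\mathcal I|}+h$ of $\sqrt d$, except with probability $2e^{-h^2/2}$ (Davidson and Szarek 2001). For $d\ge16|\mathcal I|$, item 2 therefore fails with probability at most $2M^Ne^{-d/32}$.

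For item 4, condition on the decoy sets, samples, coins and $P$, and use (P3). For item 5, condition on the samples, coins and rows of $P$ of levels at most $t$. In each case the quantity to be bounded is a centered Gaussian of variance at most $\|x\|^2/(4d)$. The two items together fail with probability at most
$$2(M^N+N)\,|\mathcal I|\,(Q+1+|\mathcal I|)\,e^{-2d\tau^2}.$$
We have $\ln M^N=O(N^2n)$ and $|\mathcal I|\le N/\epsilon_0+1$. Together with (4), this shows that a $d_0$ of the stated size makes the total failure probability of items 2, 4 and 5 at most $0.07$.

On the resulting event, every ideal point is shielded, by items 3 and 4. By item 5, $\operatorname{dist}(P\,\cdot\,,\mathcal C)=G_t$ near every ideal query of round $t$. Item 1 and Lemma 2 then show that each available loss, corrupted or not, equals its ideal version on a neighborhood of that query. The answers agree, so induction on the queries shows that the runs agree. ∎

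#### Bounding the Excess Risk

Work on the event of Lemma 3. We have $PP^+=I$ and $\|P^+\|\le4$. By item 4,
$$|(H^vP^+q)_s|\le4\tau\sqrt{|\mathcal I|}=\eta\rho_N/4\qquad\text{whenever }\|q\|\le1.\tag{6}$$
Define
$$\Phi_j(p)=\frac{\pi_j}2\sum_{k\notin B_j}\max\{\ell_{j,k}(p),0\},\qquad\Phi=\sum_{j=1}^{N+1}\Phi_j .$$
We record three facts.

**(F1)** *If $x$ is shielded and $Px\in\mathcal C$, then $F(x)=\Phi(Px)$.*

This follows from Lemma 2, because a fresh set $A$ contains $v^*_{j-1}$ with probability $1/2$.

**(F2)** *For every $x$, with $p=Px$ and $g=\|p-p^\circ\|$, we have $F(x)\ge\Phi(p^\circ)+g/2$.*

Every loss is at least $g$. A loss with a true slot $s$ of level $j$ and $v^*_{j-1}\in A$ is at least $\max\{\ell_s(p^\circ),0\}-g$. Losses of the latter kind have total probability at most $1/4$.

**(F3)** *If $p\in\mathcal C$ and $a_{N+1}(p)\le\eta$, then $\Phi_j(p)\ge2\eta\,\pi_j\sqrt{K_j}\,R_j$ for some $j$.*

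Since $a_0=1$, some $j$ has $a_{j-1}-a_j\ge(1-\eta)/(N+1)\ge19\eta$. There are at most $\eta K_j$ decoys at this level, and each has $a_{j-1}-\xi_{j,k}\le2$. Hence
$$\Phi_j(p)\ge\tfrac14\pi_j\rho_jK_j\,(a_{j-1}-a_j-7\eta-2\eta)\ge2\eta\,\pi_j\sqrt{K_j}\,R_j .$$

The point $x^*=P^+\boldsymbol\rho$ lies in the unit ball by (4). It is shielded, by (6) and because $\xi_s(\boldsymbol\rho)=1$ for every $s$. By (F1), $F(x^*)=0=\min F$.

Item 5 gives $a_{N+1}((P\hat x)^\circ)\le\eta$. Therefore (F2) and (F3) imply
$$\operatorname{gap}(\hat x)\ge2\eta\min_j\pi_j\sqrt{K_j}\,R_j .$$
In the gap case, $R_j=\kappa^{1-2^{j-1}}/100$. For $j\le N$, the quantity being minimized equals $\pi\kappa/100$, and $\pi\kappa\ge\epsilon_0^{1-\alpha}/(16N)$. For $j=N+1$, it is at least $\epsilon_0^{1-\alpha}/800$ by (4). Thus $\operatorname{gap}(\hat x)=\Omega(\epsilon_0^{1-\alpha}/N^2)$.

#### Bounding the Residual

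Let $u=J_1(\hat x)$ and $\Delta=\|\hat x-u\|$. If $\Delta>\eta\rho_N/8$, then (4) already gives $\Delta=\Omega(\epsilon_0^{1-\alpha}/N)$. Assume that $\Delta\le\eta\rho_N/8$. Optimality of $u$ gives
$$F(u)-F(x')\le\Delta\|u-x'\|\qquad\text{for all }\|x'\|\le1.\tag{7}$$

Put $p=Pu$ and $g=\|p-p^\circ\|$. Taking $x'=x^*$ in (7) and using (F2) gives $g\le4\Delta\le1/100$. In particular, $\|p\|\le1/8$.

Every $\xi_s(p^\circ)$ is within $\eta/8$ of $\xi_s((P\hat x)^\circ)$. Items 3 and 5 therefore give
$$|a_i(p^\circ)-b_i(p^\circ)|<\eta\quad(i\le N),\qquad a_{N+1}(p^\circ)\le\eta.\tag{8}$$
Choose $j$ by applying (F3) to $p^\circ$. Let $p'\in\mathcal C$ agree with $p^\circ$ on levels below $j$ and with $\boldsymbol\rho$ on all other levels. Then $\Phi_i(p')=\Phi_i(p^\circ)$ for $i<j$, and $\Phi_i(p')=0$ for $i\ge j$. By (4), $0<\|p'-p\|\le g+3R_j\le1/8$. Set
$$\theta=8\|p'-p\|,\qquad x''=P^+\Big(p+\frac{p'-p}{\theta}\Big),\qquad x'=(1-\theta)u+\theta x''.$$
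Since $\|x''\|\le4(\frac18+\frac18)=1$, the point $x'$ is feasible. It satisfies $Px'=p'$ and $\|x'-u\|\le16(g+3R_j)$.

We check that $x'$ is shielded. Since $\|H^v\|\le2$, we have $|(H^vu)_s|\le\tau+2\Delta<\eta\rho_N$. By (6), the same strict bound holds for $x''$, and hence for $x'$. The second shielding condition follows from (8) on levels below $j$. On the remaining levels, $a_i(p')=b_i(p')=1$.

Combining (F1), (F2), (F3) and (7),
$$\frac g2+2\eta\,\pi_j\sqrt{K_j}\,R_j\ \le\ F(u)-F(x')\ \le\ 16\Delta\,(g+3R_j).$$
Because $16\Delta\le1/2$, it follows that $\Delta\ge\eta\pi_j\sqrt{K_j}/24$. In the residual case, $\pi_j\sqrt{K_j}$ equals either $\pi\kappa\ge\epsilon_0^{1-\alpha}/(16N)$ or $1/8$. Thus $\Delta=\Omega(\epsilon_0^{1-\alpha}/N^2)$.

#### Completing the Proof

Since $\epsilon_0=2\epsilon/(25Nm)$, in both cases the error is $\Omega(\epsilon^{1-\alpha}/(N^3m))$ on the event of Lemma 3. By averaging, some fixed choice of the decoy sets and the matrices gives this event conditional probability at least $0.9$. That choice satisfies item 2, so all clean and inserted losses are convex and $1$-Lipschitz. ∎

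### D. Proof of Theorem 3

Let $\zeta=5\epsilon$ and $L=\lceil\log_2(1/\epsilon)\rceil$, and let $T$ be as in Algorithm 1.

**Round 1.** For every index sequence $I\in[n]^{LT}$, run the schedule of Theorem 1(a) with $L$ stages, all on the first dataset. At the $r$-th gradient step overall, use only the clipped answer of sample $I_r$. Keep the list of all outputs.

We show that this list contains a point of small residual. Fix a prefix $I$ consisting of $j-1$ complete stages. Let $c(I)$ be the center of stage $j$ that this prefix would produce on the *clean* dataset. Define $u$, $g^*$ and $\bar g$ for $c(I)$ and $\Lambda_j$ as in Appendix A.

These objects are independent of the samples not named in $I$, of which there are at least $n/2$. Apply (3) with a union bound over the at most $Ln^{LT}$ prefixes. By the assumption on $n$, with probability at least $1-\delta/2$, the mean of $g^*$ over the unnamed samples is within $\epsilon$ of $\bar g$ for every prefix.

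The corrupted indices make up at most a $2\epsilon$ fraction of the unnamed ones, so deleting them changes this mean by at most $4\epsilon$. Hence, for every $w$, some uncorrupted index $i$ satisfies
$$\langle g^*(z_i)-\bar g,\,w-u\rangle\ge-\zeta\|w-u\|.$$
By monotonicity, the answer of sample $i$ at $w$ satisfies (2).

Choose such an index at every step. The resulting sequence uses only uncorrupted samples, so its real and clean runs agree. By the claim in Appendix A, each stage has error at most $2\zeta/\Lambda_j$. The argument for Theorem 1(a) then shows that its output has residual at most $(2L+4)\zeta^{L/(L+1)}\le(4L+8)\zeta$.

**Round 2.** For every listed point $w$, compute $\mathrm{Prox}(w,1)$ on the second dataset. The list is fixed before this dataset is drawn. By Lemma 1 and a union bound, with probability at least $1-\delta/2$, every value $\|w-\mathrm{Prox}(w,1)\|$ is within $2\zeta$ of $\operatorname{res}(w)$.

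Return the point with the smallest such value. Its residual is at most $(4L+12)\zeta$, and the number of queries is at most $n^{LT}(L+n)T$. ∎

### E. Proof of Theorem 4

Let $\Psi$ and $\Psi'$ be $\Lambda$-strongly convex-concave, with saddle points $u=(x,y)$ and $u'=(x',y')$. Adding their optimality inequalities gives
$$\Lambda\|u-u'\|^2\le(\Psi-\Psi')(x',y)-(\Psi-\Psi')(x,y').$$
Consequently,
$$\|u-u'\|\le\operatorname{Lip}(\Psi-\Psi')/\Lambda.\tag{9}$$

Start at $w_0$. In each of the first $N_0$ rounds, deploy the current point and replace it by $\mathrm{Prox}(w_0,\lambda)$, computed for the losses $f^0$. Call the final point $\bar w$. Keep $\bar w$ deployed for $N$ further rounds, and run the schedule of Theorem 1(a) for $f$ to obtain $\hat w$.

With probability at least $1-\delta$, the conclusion of Lemma 1 holds in every round. Then $\Delta:=\operatorname{res}_{\bar w}(\hat w)\le(2N+4)\zeta^{N/(N+1)}$. By (9),
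$$\operatorname{res}_{\hat w}(\hat w)\le\Delta+\sigma\|\hat w-\bar w\|.$$
If $\sigma\le\epsilon$, the last term is at most $2\epsilon$ and we are done.

Otherwise $\lambda>0$. Let $S(w)$ be the saddle point of $F_w$. By (9), $S$ is a $\frac12$-contraction, with fixed point $w_S$. Each of the first $N_0$ rounds computes $S$ to accuracy $2\zeta/\lambda$, so
$$\sigma\|\bar w-w_S\|\le\sigma\big(2^{1-N_0}+4\zeta/\lambda\big)\le4\zeta .$$
It follows that $\sigma\|\bar w-S(\bar w)\|\le6\zeta$.

Let $u=J_1(\hat w)$ for the objective $F_{\bar w}$. Since $\hat w-u\in\mathcal A(u)$, strong monotonicity gives $\|u-S(\bar w)\|\le\Delta/\lambda$. Therefore
$$\sigma\|\hat w-\bar w\|\le\sigma\Delta+\sigma\Delta/\lambda+6\zeta\le\Delta+6\zeta .$$
The residual of $\hat w$ in its own environment is thus at most $2\Delta+6\zeta\le(4N+14)\zeta^{N/(N+1)}$. ∎
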